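# Maximin designs and simulated annealing without the Hastings ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auffray, Barbillon and Marin compute maximin designs on non-explicit domains with a simulated annealing algorithm whose acceptance step omits the ratio of proposal densities. On a finite state space this omission is harmless, by Hajek's theorem. We show that on a continuous domain it can cost a factor of two, and no more. The proposal variance is assumed non-increasing and bounded away from zero. On every bounded open set, with probability tending to one, the minimal distance of the current design is at least $1/2-\varepsilon$ times the optimal one. For every number of points $N\ge3$, we build a connected domain, of dimension depending on $N$ and $\varepsilon$, on which this ratio is at most $1/2+\varepsilon$ with probability tending to one, under every sufficiently slow monotone cooling schedule. For $N\ge4$ the domain is star-shaped and Lipschitz. Finally, we show that restoring only the computable part of the ratio restores convergence.

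**Keywords:** computer experiments, maximin designs, simulated annealing, Metropolis-within-Gibbs, non-reversible Markov chains.

## 1 Introduction

A design $X=\{x_1,\dots,x_N\}$ in a bounded set $E\subset\mathbb R^d$ is called maximin (Johnson et al., 1990) if it maximizes
$$\delta_X=\min_{i\ne j}|x_i-x_j| .$$
We write $\delta^*$ for the supremum of $\delta_X$ and call $\delta_X/\delta^*$ the efficiency of $X$.

Auffray et al. (2012) search for such designs by simulated annealing. One point is selected, with a preference for points having close neighbours, and is moved by a Gaussian step conditioned to stay in $E$. They prove convergence under logarithmic cooling when the acceptance step contains the Hastings ratio. That ratio involves the Gaussian measure of $E$, which is unavailable when $E$ is known only through its indicator function. Their Algorithm 3, the one used in their application, therefore leaves the ratio out. Following Locatelli (1996), they show that the best design visited so far converges, and they point out that this would also hold without any cooling. They expect the chain itself to behave like the corrected one.

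There are good reasons for this expectation. Consider a finite state space and an irreducible proposal under which every possible move can be reversed. Hajek (1988) proved that annealing without the Hastings ratio then converges under slow logarithmic cooling, however asymmetric the proposal probabilities are. On a compact continuous space, Bélisle (1992) needs no symmetry either, provided that the proposal has a density bounded below on the whole space. This excludes moves of one point at a time. The results of Haario and Saksman (1991) and Andrieu et al. (2001) concern kernels which preserve the Gibbs measure.

Here we ask what efficiency the uncorrected chain guarantees in the limit. For a non-increasing proposal variance bounded away from zero, the answer is the following.

- On every bounded open set, the limiting efficiency is at least $1/2$. The same holds at zero temperature.
- For every $N\ge3$, the constant $1/2$ cannot be improved, however slow the monotone cooling schedule is. The domains showing this have large dimension, and do not depend on the tuning parameters. For $N\ge4$ they are star-shaped with respect to a ball, so they are Lipschitz and satisfy the cone condition of kernel interpolation.
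- For $N=2$, the chain converges to the optimum under slow logarithmic cooling.

In particular, Hajek's theorem does not extend to coordinatewise annealing on continuous spaces, even for a Lipschitz energy and proposal densities bounded above and below. The negative result concerns the current design, not the best one visited. We do not know whether convergence can fail on a convex or planar domain.

The closest earlier idea is Example 3.1 of Łatuszyński et al. (2013), in which selection probabilities chosen for the purpose drive a Gibbs sampler to infinity along a staircase. The mechanism is that of a ratchet (Reimann, 2002). In our problem the selection rule is prescribed, the domain is bounded, and the drift must overcome the Boltzmann factor at arbitrarily low temperatures. We fold longer and longer staircases into one domain, along a fractal arc of designs which no single move can improve although $\delta$ varies along the arc. This arc is in the spirit of Whitney (1935).

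The paper is organized as follows. Section 2 recalls the algorithm and proves the lower bound. Section 3 builds the arc, and Section 4 the domain. Section 5 proves that the lower bound is sharp. Section 6 gives a convergent variant which needs no normalization constant.

## 2 A general efficiency bound

Let $E$ be bounded, open and non-empty, and let $N\ge2$. Fix $\gamma>0$, a positive definite matrix $\Sigma$, inverse temperatures $\beta_n\ge0$, and a non-increasing sequence $\tau_n\ge\tau_{\min}>0$. Let $\phi_\tau$ be the density of $\mathcal N(0,\tau\Sigma)$, and put
$$f(r)=\frac1{r+\gamma},\qquad S_i(X)=\sum_{j\ne i}f(|x_i-x_j|),\qquad D(X)=\sum_iS_i(X),\qquad G_\tau(x)=\int_E\phi_\tau(y-x)\,dy .$$
Algorithm 3 of Auffray et al. (2012) passes from $X=X^{(n)}$ to $X^{(n+1)}$ as follows.

---
**Algorithm 1**

1. Select $i$ with probability $p_i(X)=S_i(X)/D(X)$.
2. Draw $y\in E$ with density $\phi_{\tau_n}(y-x_i)/G_{\tau_n}(x_i)$. Let $X'$ be $X$ with $x_i$ replaced by $y$.
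3. Move to $X'$ with probability $\min(1,e^{\beta_n(\delta_{X'}-\delta_X)})$. Otherwise stay at $X$.
---

The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on time, on the temperature, or on the scale $K$ introduced later. The functions $S_i$, $p_i$, $\phi_\tau$ and $G_\tau$ are Lipschitz and lie between $c$ and $C$ on the relevant sets. Hence the probability of moving a prescribed point into a set of volume $V$, on which $\delta$ decreases by at most $z$, is at least
$$cVe^{-\beta_nz}.\tag{1}$$

**Lemma 2.1.** *Let $Z=(\delta_{X^{(n)}}-\delta_{X^{(n+1)}})^+$. If $\beta_n\ge\beta>0$, then $\mathbb E[e^{\beta Z/2}\mathbb 1_{Z>0}\mid X^{(n)}]\le C/\beta$.*

**Proof.** If $\delta$ decreases by $z>0$, the new point lies on a sphere of radius $\delta_{X^{(n)}}-z$ centred at one of the other points. These spheres have bounded area, so the expectation is at most $C\int_0^\infty e^{\beta z/2}e^{-\beta z}dz$. ∎

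The next proof uses the counting argument behind the greedy factor $1/2$ (Ravi et al., 1994).

**Theorem 2.1.** *If $\beta_n\to\infty$, then for every $\varepsilon>0$ and every initial distribution, Algorithm 1 satisfies*
$$\mathbb P\big(\delta_{X^{(n)}}\ge(1/2-\varepsilon)\delta^*\big)\to1 .$$

**Proof.** Fix $0<r<\delta^*/2$, and choose $N$ balls in $E$ at mutual distances greater than $2r$. A point is within distance $r$ of at most one ball. So for any $N-1$ points, some ball is at distance at least $r$ from all of them.

Move $x_1,\dots,x_N$ in turn into such a ball. While $\delta<r$, these moves do not decrease $\delta$, and after the last one $\delta\ge r$. By (1), from any design the set $\{\delta\ge r\}$ is reached within $N$ steps with probability at least $c$. Lemma 2.1 bounds the probability of leaving it. Thus, for each fixed $h$,
$$\mathbb P(\delta_{X^{(n)}}<r)\le(1-c)^h+\frac{ChN}{\inf_{n'\ge n-hN}\beta_{n'}} .$$
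Let $n\to\infty$, and then $h\to\infty$. ∎

## 3 An arc of locked designs

Fix $N\ge3$ and $0<a<1/100$, and put
$$r_-=\sqrt{\tfrac12+3a},\quad r_*=\sqrt{\tfrac12+9a},\quad \kappa=r_*-r_-,\quad b=\frac{\kappa^2}{12},\quad \eta=\frac b{400N^2},\quad t_-=3\eta^2,\quad t_+=\tfrac12-a .$$
We first need a finite-dimensional curve whose scalar products are dominated by the covariance of a Brownian bridge.

**Lemma 3.1.** *There is a map $\xi$ from $[t_-,t_+]$ into a Euclidean space, Hölder of exponent $2/5$, such that for all $t,t'$,*
$$|\xi(t)|^2=t(1-2t),\qquad 0\le\langle\xi(t),\xi(t')\rangle\le t'(1-2t).$$

**Proof.** It suffices to treat $t'\le t$. Write $\xi(t)=\sqrt{t(1-2t)}\,\psi(t)$ with $|\psi|=1$. We need
$$0\le\langle\psi(t),\psi(t')\rangle\le\Big(\frac{t'(1-2t)}{t(1-2t')}\Big)^{1/2},$$
and the right-hand side is at least $\max(0,1-C|t-t'|)$.

By Assouad (1983), an interval with the metric $|t-t'|^\alpha$, $0<\alpha<1$, has a bi-Lipschitz embedding in a Euclidean space. Take $\alpha=2/5$, and map the image by a bi-Lipschitz chart into the positive orthant of a unit sphere. This gives $\psi_1$ with
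$$0\le\langle\psi_1(t),\psi_1(t')\rangle\le1-c|t-t'|^{4/5},$$
which is sufficient when $|t-t'|\le h$, for some $h>0$.

Let $\psi_2$ be the normalized vector of a finite Lipschitz partition of unity whose supports have diameter at most $h$. Its scalar products lie in $[0,1]$ and vanish when $|t-t'|>h$. Then $\psi=\psi_1\otimes\psi_2$ works. ∎

Put $\xi(0)=0$. After adding a coordinate, choose $\xi^*$ orthogonal to every $\xi(t)$ with $|\xi^*|^2=3a$. Let $(e_j)$ be the canonical basis of $\mathbb R^N$, with indices modulo $N$, and let $w_j=(e_j-e_{j+1})/\sqrt2$. For $t\in\{0\}\cup[t_-,t_+]$, define
$$y_j(t)=\big((1-t)e_j+te_{j+1},\ w_j\otimes\xi(t)\big),\qquad y_j^*=\big(\tfrac12(e_j+e_{j+1}),\ w_j\otimes\xi^*\big).$$
These points are said to have *class* $j$, and classes $j$ and $j\pm1$ are *adjacent*. We write $e_j$ for $y_j(0)$.

All these points have norm at most one and non-negative scalar products. Points of distinct non-adjacent classes are orthogonal. Put $L(t)=2-3t$, so that $L(t_+)=r_-^2$. Direct computation gives
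$$|y_j(t)|^2=1-t\le L(t)-2a,\qquad |y_j^*|=r_-,\tag{2}$$
$$|y_j(t)-y_{j+1}(t')|^2=L(t)-t'(1-2t)+\langle\xi(t),\xi(t')\rangle\le L(t),\tag{3}$$
$$|y_j(t)-y_j(t')|^2\le t+t'-4tt'\le\tfrac12,\qquad |y_j(t)-y_j^*|^2=r_-^2-t,\tag{4}$$
$$|y_j^*-y_{j+1}(t)|=r_-,\qquad |y_j^*-y_{j-1}(t_+)|^2=\tfrac12+5a,\qquad |y_j^*-y_{j+1}^*|=r_* .\tag{5}$$
Equality holds in (3) for $t'=t$ and for $t'=0$. So the design $\{y_j(t)\}_j$ has minimal distance $\sqrt{L(t)}$, which falls from $\sqrt2$ to about $\sqrt2/2$ as $t$ increases.

The *skeleton* $\Gamma$ is the union of the segments joining the origin to all these points. For each point of $\Gamma$ we fix a segment containing it. The point inherits the class of that segment, and is called *starred* if the segment ends at some $y_j^*$.

**Proposition 3.1.** *From any design in $\Gamma$, one of the two designs $\{e_j\}_j$ and $\{y_j^*\}_j$ can be reached by at most $N^2$ single-point moves, none of which decreases $\delta$. Every move ends at a point of the target design, and every point is moved, possibly trivially. From $\{y_j(t_+)\}_j$, the design $\{y_j^*\}_j$ can be reached by $N$ such moves.*

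**Proof.** Let $z\in\Gamma$ have class $j-1$. Let $y\in\Gamma$ have class $j-1$, or be unstarred of class $j$. We claim that $|z-y|\le|z-e_j|$. Write $z=uz_0$ and $y=u'y_0$, where $z_0,y_0$ are the ends of the segments. The difference $|z-y|^2-|z-e_j|^2$ is affine in $u$ and convex in $u'$, so it suffices to check the corners of $[0,1]^2$:

- for $u'=0$, use $\langle z_0,e_j\rangle\le1/2$;
- for $u=0$, use $|y_0|\le1$;
- for $u=u'=1$, use (3)–(5).

If $z$ has class other than $j-1$ and $j$, then $|z-e_j|^2=|z|^2+1\ge|z-y|^2$ for every $y\in\Gamma$. Thus a point of class $j-1$, or an unstarred point of class $j$, can be moved to $e_j$ without decreasing any distance, provided that no other point has class $j$.

Suppose that some class contains several points, and let $j$ be the first empty class after it. Move a point of class $j-1$ to $e_j$. If this empties class $j-1$, repeat with $j-1$. After at most $N-1$ moves there is one empty class fewer. So after at most $(N-1)^2$ moves, each class contains exactly one point.

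If the point of some class $j$ is now unstarred, move it to $e_j$. Then move the points of classes $j+1,j+2,\dots$ to $e_{j+1},e_{j+2},\dots$. No distance decreases, because $|e_i-e_{i+1}|=\sqrt2$ is the diameter of $\Gamma$.

Otherwise no move has been made and all points are starred. Move each to the end of its segment. No distance decreases, because $2\langle y_i^*,y_j^*\rangle\le|y_i^*|^2$ for $i\ne j$.

Finally, replace $y_j(t_+)$ by $y_j^*$ for $j=1,\dots,N$. By (5), $\delta$ equals $r_-$ until the last move, which raises it to $r_*$. ∎

## 4 Construction of the domain

For each $K=2^k$ with $k\ge k_0$, we build a sequence of points following the arc, called *track* $K$. The integer $k_0$ is large and depends only on $N$ and $a$. Put $M=kK^{42}$, and let $t_0,\dots,t_{M+N-1}$ be equally spaced from $t_-$ to $t_+$. Two perturbations are added to the arc.

The first one forbids shortcuts. Define a unit vector of $\mathbb C^{43}=\mathbb R^{86}$ by
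$$\omega_K(\theta)=43^{-1/2}\big(e^{\mathrm i/K},e^{\mathrm i\theta/K^2},e^{\mathrm i\theta/K^3},\dots,e^{\mathrm i\theta/K^{43}}\big).$$
Then $|\omega_K(\theta)-\omega_K(\theta')|^2=\Delta(\theta-\theta')$, where $\Delta(\theta)=\frac4{43}\sum_{l=2}^{43}\sin^2(\theta/2K^l)$. We have $\Delta(N)\sim N^2K^{-4}/43$, and
$$\Delta(\theta)\ge2\Delta(N)\ \text{ for }2N\le|\theta|\le K^{43},\qquad |\omega_K(\theta)-\omega_{K'}(\theta')|^2\ge c\min(K,K')^{-2}\ \text{ for }K'\ne K.\tag{6}$$
For the first inequality, use the term $l=2$ if $|\theta|\le K^2$, and otherwise the term with $K^{l-1}<|\theta|\le K^l$. For the second, use the first coordinate.

Put
$$\chi_i=e_i\otimes\omega_K(2i+N-2)-e_{i+1}\otimes\omega_K(2i).$$
For $j=i+1+lN$, we have $|\chi_i-\chi_j|^2=6-\Delta((2l+1)N)$. Along the track, this is largest exactly when $|i-j|<N$.

The second perturbation creates the drift. Let $(g_i)$ be a $2N$-periodic sequence of unit vectors, with $g_1,\dots,g_{2N-1}$ orthonormal and $g_0=(g_2-g_1)/\sqrt2$.

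The *tips* are the points of all the tracks, together with $N$ further points:
$$x_i=\big(y_i(t_i),\ \eta\chi_i,\ K^{-3}g_i\big)\quad(0\le i<M+N),\qquad x_j^*=(y_j^*,0,0).$$
They lie in a space $\mathbb R^d$ whose dimension does not depend on $K$, and $\Gamma$ is embedded in it by adding zero coordinates. For a tip $x$, let
$$\mathcal C(x,\rho)=\{(1-u)x+uv:\ 0<u\le\rho,\ |v|<\eta\}.$$
This cone has volume of order $\rho^d$.

**Definition 4.1.** For $N\ge4$, $E$ is the union of the cones $\mathcal C(x,1)$ over all tips. For $N=3$, the cone of each tip $x$ of track $K$ is replaced by the union of the open ball of centre $x$ and radius $\varrho=K^{-100}$ and the open tube of radius $\varrho^2$ around $[0,x]$.

The set $E$ is bounded, open and connected, and lies within $3\eta$ of $\Gamma$. For $N\ge4$ it is star-shaped with respect to the ball $B(0,\eta)$.

For $0\le s\le M$, consider the design $X_s=\{x_s,\dots,x_{s+N-1}\}$ of track $K$. It contains one point of each class, and it differs from $X_{s+1}$ by one point. Put
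$$r_s^2=L(t_s)+\eta^2(6-\Delta(N))+2K^{-6}.$$
For $i<j$, let $\epsilon_{ij}=0$, except that $\epsilon_{i,i+1}=\sqrt2K^{-6}$ and $\epsilon_{i,i+2}=-\sqrt2K^{-6}$ when $2N$ divides $i$.

**Lemma 4.1.** *(i) Every point of $X_s$ satisfies $|x_i|+\eta\le r_s-c$. For two points of $X_s$ with $i<j$, up to an error $O(K^{-33})$,*
$$|x_i-x_j|^2=\begin{cases}r_s^2+\epsilon_{ij}&\text{for adjacent classes,}\\ 2-2t_s+4\eta^2+2K^{-6}+\epsilon_{ij}\ \ge r_s^2+\eta^2/2&\text{otherwise.}\end{cases}$$

*(ii) Replace a point $x_i$ of $X_s$ by a tip $x'$ of track $K'$, with the convention $K'=K$ if $x'$ is some $x_j^*$. Unless the result is $X_{s-1}$, $X_s$ or $X_{s+1}$, some remaining point $x_j$ satisfies $|x_j-x'|\le r_s-c\min(K,K')^{-4}$.*

**Proof.** Part (i) follows from (2), (3), the bound $t_s\ge3\eta^2$, and $|\xi(t_i)-\xi(t_j)|^2=O(M^{-4/5})$.

For (ii), suppose first that $x'$ and $x_i$ have different classes. Take for $x_j$ the point with the class of $x'$. By (2) and (4), $|x_j-x'|^2\le L(t_j)-2a+9\eta^2$.

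If $x'=x_i^*$, take the point of the next class. By (5), the squared distance is $r_-^2+2\eta^2+K^{-6}\le r_s^2-3\eta^2$.

Otherwise, take for $x_j$ the point of the preceding class. By (3),
$$|x_j-x'|^2\le L(t_j)+\eta^2\big(6-|\omega-\omega'|^2\big)+(K^{-3}+K'^{-3})^2,$$
where $-\omega$ and $\omega'$ are the components of the two vectors $\chi$ in their common block. By (6), this proves the claim unless $x'$ is $x_{j+1}$ or $x_{j+1-N}$ on the same track. One of these is $x_i$. The other gives $X_{s+1}$ if $i=s$, and $X_{s-1}$ if $i=s+N-1$. In the remaining cases it is $x_{i-N}$, and the same bound applies to the pair $x_{i-N},x_{i+1}$, for which $|\omega-\omega'|^2=\Delta(3N)$. ∎

The move from $X_s$ to $X_{s+1}$ and its reverse have selection weights
$$S_s^+=\sum_{l=1}^{N-1}f(|x_s-x_{s+l}|),\qquad S_s^-=\sum_{l=1}^{N-1}f(|x_{s+N}-x_{s+N-l}|).$$
Put $\Pi_s=\prod_{s'<s}S_{s'}^+/S_{s'}^-$ and $m_s=\Pi_se^{\beta r_s}$. The next lemma shows that these weights grow along the track, although $r_s$ decreases.

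**Lemma 4.2.** *If $K$ is large and $0\le\beta\le(2K)^{30}$, then for $s\le s'$,*
$$cK^{-12}(s'-s)-C\le\log(m_{s'}/m_s)\le CK^{-12}(s'-s)+C .$$

**Proof.** Consider $2N$ consecutive values of $s$. Each sum $S_s^\pm$ has two terms from adjacent classes and $N-3$ from non-adjacent ones. By Lemma 4.1(i), up to $O(K^{-33})$, all these sums have a common value $S$, with three exceptions. Modulo $2N$,
$$S_s^+=S+\alpha_1+\alpha_2\ \text{ if }s\equiv0,\qquad S_s^-=S+\alpha_l\ \text{ if }s+N\equiv l\in\{1,2\}.$$
Here $\alpha_l$ is the change in $f$ caused by $\epsilon_{0,l}$. Since $f'$ does not vanish, $\alpha_1$ and $\alpha_2$ have opposite signs and exact order $K^{-6}$. The product of the $2N$ ratios is therefore
$$\frac{S(S+\alpha_1+\alpha_2)}{(S+\alpha_1)(S+\alpha_2)}+O(K^{-33})=1+\frac{|\alpha_1\alpha_2|}{(S+\alpha_1)(S+\alpha_2)}+O(K^{-33}).$$
Its logarithm is positive and of exact order $K^{-12}$. On the other hand, $\beta(r_s-r_{s+1})=O(\beta/M)=O(K^{-12}/k)$. ∎

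## 5 Behaviour of the algorithm on this domain

Designs are now regarded as unordered. Given a large $\beta$, we select one track and attach a *cage* to each of its tips.

- If $N\ge4$, take $K^{30}\le\beta<(2K)^{30}$. The cage of $x_i$ is $\mathcal C(x_i,R/\beta)$, where $R=k^4$.
- If $N=3$, take $K^6\le\beta<(2K)^6$. The cage of $x_i$ is its ball of radius $\varrho$.

The cages are disjoint, since by (6) tips of the same class are at distance at least $cK^{-2}$. Let $\Omega_s$ be the set of designs with one point in the cage of each tip of $X_s$. A time interval is called *$\beta$-quiet* if, during it, $\beta\le\beta_n\le\beta+\beta^{-20}$ and $\tau_n$ varies by at most $\beta^{-20}$.

**Proposition 5.1.** *There is a constant $A$ such that, from any design in $\Omega_0$ and during any $\beta$-quiet interval of length $\beta^A$, Algorithm 1 reaches $\Omega_M$ with probability at least $e^{-o(\beta)}$, uniformly as $\beta\to\infty$.*

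**Proof.** Let $q(X,X')$ be the density of an accepted move when the parameters are frozen at $\beta$ and at the first value $\tau$ of the interval. On $\Omega_s$, define
$$m(X)=\Pi_s\,D(X)\,e^{\beta\delta_X}\prod_{x\in X}G_\tau(x).$$
If $X\in\Omega_s$ and $X'\in\Omega_{s'}$ differ only in the point labelled $i$, then
$$\frac{m(X)q(X,X')}{m(X')q(X',X)}=\frac{\Pi_sS_i(X)}{\Pi_{s'}S_i(X')}.\tag{7}$$
By the definition of $\Pi_s$, this ratio equals one when all points are at the tips.

We shall also use that, for $y=(1-u)x'+uv$ with $|v|<\eta$ and any $z$,
$$|y-z|\le(1-u)|x'-z|+u(|z|+\eta).\tag{8}$$
Steps 1 to 4 treat $N\ge4$.

*Step 1: the available moves.* Call $\mathcal C(x_i,1/\beta)$ the *core* of $x_i$. Let $\Omega_s^0\subset\Omega_s$ be the set of designs with all points in the cores.

Every point $z$ of a design in $\Omega_s$ satisfies $|z|+\eta\le r_s-c$. By (8), replacing a point of such a design by its tip decreases no distance. With Lemma 4.1 this gives three facts.

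- (a) We have $\delta\le r_s+C/\beta$ on $\Omega_s$, and $|\delta-r_s|\le C/\beta$ on $\Omega_s^0$.
- (b) Moving a point into the core of its own cage lowers $\delta$ by at most $C/\beta$.
- (c) A move from $\Omega_s$ to a design $X'\notin\Omega_{s-1}\cup\Omega_s\cup\Omega_{s+1}$ gives $\delta_{X'}\le r_s-cR/\beta$.

To check (c), write the new point as $(1-u)x'+uv$ with $x'$ a tip. If Lemma 4.1(ii) provides a close point, (8) gives $\delta_{X'}\le r_s-cK^{-4}$. Otherwise $u>R/\beta$. Since $N\ge4$, at most one of the two distances from $x'$ to the adjacent classes has $\epsilon_{ij}\ne0$. For the other one, the corresponding point $z$ of the design satisfies $|x'-z|\le r_s+O(K^{-33})$, and (8) gives (c).

*Step 2: a reversible chain on a block.* Put $\ell=k^3K^{12}$. Fix $s_0<M$, and let
$$s_1=\min(s_0+\ell,M),\qquad \Omega=\bigcup_{\max(0,s_0-\ell)\le s\le s_1}\Omega_s .$$
Consider the chain on $\Omega$ which moves with density
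$$\tilde q(X,X')=\min\big(q(X,X'),\ m(X')q(X',X)/m(X)\big)$$
and otherwise stays put. It is reversible for the measure $m$ with density $m(X)$. By (7), $\tilde q=(1+O(R/\beta))q$ inside $\Omega$. Its probability of moving is $O((R/\beta)^d)$.

Let $\mathcal E$ be its Dirichlet form. We bound it from below by the path method (Holley and Stroock, 1988). Let $F\in L^2(m)$ vanish on $\Omega_{s_1}$, and let $F_s$ be the Lebesgue mean of $F$ on $\Omega_s^0$. Write $\mathcal E_s$ and $\mathcal E_{s,s+1}$ for the parts of $\mathcal E(F,F)$ due to moves within $\Omega_s$ and to moves between $\Omega_s$ and $\Omega_{s+1}$.

Join $X\in\Omega_s$ to $X'\in\Omega_s^0$ by replacing the points one at a time. By (b), each move on this path has $m\tilde q\ge c\,m(X)$. Apply the Cauchy–Schwarz inequality and average over $X'$. For each move, integrate out the $N-1$ points of $X$ and $X'$ which do not occur in it. This gives
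$$\int_{\Omega_s}(F-F_s)^2\,dm\le C\beta^{Nd}(R/\beta)^{(N-1)d}\,\mathcal E_s\le CR^{Nd}\beta^d\,\mathcal E_s .$$
The products $\Omega_s^0$ and $\Omega_{s+1}^0$ differ in one factor, and $m\tilde q\ge cm_s$ between them by (a). Hence
$$m_s(F_s-F_{s+1})^2\le C\beta^{(N+1)d}\,\mathcal E_{s,s+1}.$$
We also have $m(\Omega_s)\le Cm_s(R/\beta)^{Nd}$ and $F_{s_1}=0$, while $m_s\le Cm_{s'}$ for $s\le s'$ by Lemma 4.2. Telescoping gives
$$m(\Omega_s)F_s^2\le C\ell R^{Nd}\beta^d\,\mathcal E(F,F).$$
Summing over $s$, we obtain
$$\mathcal E(F,F)\ge\lambda\int F^2dm,\qquad \lambda=c\,\ell^{-2}R^{-Nd}\beta^{-d}.$$

The chain stays put with probability at least $1/2$. So its kernel, killed on $\Omega_{s_1}$, has norm at most $1-\lambda$ in $L^2(m)$.

Start it from the uniform distribution on $\Omega_{s_0}^0$. Its density with respect to $m$ is at most $H=C\beta^{Nd}/m_{s_0}$ initially, and hence at all times. By Lemma 4.2, $Hm(\Omega)\le e^{Ck^3}$. Therefore it misses $\Omega_{s_1}$ during $T=\lceil k^4/\lambda\rceil$ steps with probability at most $Hm(\Omega)(1-\lambda)^T=o(1)$. Note that $T=e^{O(k)}$.

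*Step 3: comparison with the algorithm.* Couple this chain with Algorithm 1 for $T$ steps, or until $\Omega_{s_1}$ is reached. They can separate for three reasons.

- Their densities inside $\Omega$ differ by a factor $1+O(R/\beta)$, the interval being quiet. This contributes at most $CT(R/\beta)^{d+1}=k^{O(1)}K^{-6}$.
- The algorithm can make a move of type (c), for which $m(X)q(X,X')\le Cm_se^{-cR}$. This contributes at most $CTH\sum_sm_se^{-cR}\le e^{Ck^3-ck^4}$.
- If $s_0>\ell$, the algorithm can leave $\Omega$ from $\Omega_{s_0-\ell}$. By Lemma 4.2, this contributes at most $THm(\Omega_{s_0-\ell})\le e^{Ck-ck^3}$.

All three terms tend to zero. So Algorithm 1, started uniformly on $\Omega_{s_0}^0$, reaches $\Omega_{s_1}$ within $T$ steps with probability at least $1/2$.

*Step 4: chaining the blocks.* Start from any design in $\Omega_{s_0}$. By (1) and (b), the distribution after $N$ steps dominates $c\beta^{-Nd}$ times the uniform distribution on $\Omega_{s_0}^0$. Each block is thus crossed in at most $T+N$ steps with probability at least $e^{-Ck}$. There are $\lceil M/\ell\rceil=O(\beta/k^2)$ blocks. The whole track is therefore crossed in polynomial time with probability at least $e^{-C\beta/k}$.

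*Step 5: the case $N=3$.* Now $\delta=r_s+O(1/\beta)$ on $\Omega_s$. Consider a proposal which does not lead to $\Omega_{s-1}\cup\Omega_s\cup\Omega_{s+1}$. By Lemma 4.1(ii) and (8), either it lowers $\delta$ by at least $cK^{-4}$, or it falls in one of boundedly many tubes of track $K$. Here we use that the radii on track $K'$ are negligible compared with $\min(K,K')^{-4}$. Such a move has probability $O(e^{-cK^2}+\varrho^{2d-2})$.

The moves to $\Omega_{s\pm1}$ have probabilities $\pi_s^\pm(1+O(\beta\varrho))$, where $\pi_s^\pm$ is $q(X_s,X_{s\pm1})$ times the volume of a cage. The numbers $\pi_s^\pm$ have exact order $\varrho^d$. By (7), the birth and death chain which they define has reversible weights of exact order $m_s$. By Lemma 4.2, its mean passage time from $0$ to $M$ is at most
$$C\varrho^{-d}\sum_{s<M}\sum_{s'\le s}\frac{m_{s'}}{m_s}\le CM^2\varrho^{-d}.$$
Over twice this time, its coupling with the algorithm fails with probability
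$$O\big(M^2(\beta\varrho+\varrho^{d-2}+\varrho^{-d}e^{-cK^2})\big)=o(1).$$
So $\Omega_M$ is reached with probability at least $1/3$. ∎

We next show that the design $\{x_j^*\}_j$ holds the chain for an exponentially long time. Let $\mathcal T$ be the set of designs with one point in each cone $\mathcal C(x_j^*,1)$ and with $\delta\ge r_*-2b$. Let $\mathcal T_0$ be its subset where $\delta\ge r_*-b$.

**Proposition 5.2.** *We have $\delta\le r_*$ on $\mathcal T$. If $X^{(n)}\in\mathcal T_0$, the probability of leaving $\mathcal T$ before the next visit to $\mathcal T_0$ is at most $Ce^{-b\beta_n/2}$.*

**Proof.** Let $y=(1-u)x_j^*+uv$ belong to a design in $\mathcal T$, and let $z$ be the point of the next class. Two applications of (8) give $|x_j^*-z|\le r_*$ and $|y-z|\le r_*-3u\kappa/4$. Hence $\delta\le r_*$, and $|y-x_j^*|\le u\le\kappa/4$.

Suppose that $y$ is moved out of $\mathcal C(x_j^*,1)$. By (2), (4), (5) and convexity, the new point is within $r_-+3\eta$ of some $x_i^*$ with $i\ne j$. Indeed, if it lies in the part of $E$ attached to a tip $x'$, take for $i$ the class of $x'$, or $j-1$ if that class is $j$. Then
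$$\delta\le r_-+3\eta+\kappa/4<r_*-2b .$$
So the chain can leave $\mathcal T$ only when $\delta$ falls below $r_*-2b$.

If $u>b/4$, then (8) shows that replacing $y$ by $x_j^*$ increases each of its distances to the other points by at least $u\kappa/2\ge b\kappa/8$. Move every such point, inside its cone, to within $b\kappa/16$ of its tip. No distance decreases, and the result is in $\mathcal T_0$. By (1), from anywhere in $\mathcal T$ the chain reaches $\mathcal T_0$ within $N$ steps with probability at least $c$.

Let $\beta=\beta_n$, which we may assume large, and let $h=\lceil C_1\beta\rceil$ with $C_1$ a large constant. The probability of spending $h$ consecutive steps in $\mathcal T\setminus\mathcal T_0$ is at most $e^{-b\beta}$. Leaving $\mathcal T$ within $h$ steps requires decreases of $\delta$ totalling at least $b$. By Lemma 2.1 and Markov's inequality, this has probability at most $(1+C/\beta)^he^{-b\beta/2}$. ∎

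**Theorem 5.1.** *Let $N\ge3$ and $\varepsilon>0$. There are a dimension $d$ and a bounded connected open set $E\subset\mathbb R^d$, star-shaped with respect to a ball if $N\ge4$, with the following property. Take any $\gamma>0$, any positive definite $\Sigma$, any non-increasing sequence $\tau_n\ge\tau_{\min}>0$, and any non-decreasing sequence $\beta_n\to\infty$ such that*
$$\beta_n\le\frac{\log(n+e)}{\delta^*}.$$
*Then, for every initial distribution, Algorithm 1 satisfies*
$$\mathbb P\Big(\frac12-\varepsilon\le\frac{\delta_{X^{(n)}}}{\delta^*}\le\frac12+\varepsilon\Big)\to1 .$$

**Proof.** The lower bound is Theorem 2.1. Take $E$ from Definition 4.1. The cages of $X_0$ lie within $3\eta$ of the points $e_j$, so $\delta^*\ge\sqrt2-6\eta$. For $a$ small, $r_*/\delta^*\le1/2+\varepsilon$. It thus suffices to prove that $\mathbb P(X^{(n)}\in\mathcal T)\to1$.

We first claim that, for large $\beta$, the chain visits $\mathcal T_0$ during any $\beta$-quiet interval of length $2\beta^A$ with probability at least $e^{-b\beta/8}$, whatever its starting design.

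Approximate each point of that design within $3\eta$ by a point of $\Gamma$, and imitate the moves of Proposition 3.1. In place of $e_j$ use the cage of class $j$ of $X_0$, and in place of $y_j^*$ use $\mathcal C(x_j^*,\eta)$. These sets have volume at least $\beta^{-C}$, and each move lowers $\delta$ by at most $12\eta$. The chain arrives in $\mathcal T_0$ or in $\Omega_0$.

In the second case, Proposition 5.1 takes it to $\Omega_M$, whose cages lie within $3\eta$ of the points $y_j(t_+)$. The last part of Proposition 3.1 then takes it to $\mathcal T_0$. By (1), the total probability is at least $\exp(-24N^2\eta\beta-o(\beta))$. This proves the claim, since $24N^2\eta<b/16$.

Now call *phase $j$* the set of times at which $j\le\beta_n<j+1$. A *window* is a run of $W_j=\lceil e^{bj/4}\rceil$ consecutive times in phase $j$. Infinitely many phases contain a window. Otherwise $\beta_n$ would reach $j$ by time $O(e^{bj/4})$, contradicting the bound on $\beta_n$ because $\delta^*>b/4$.

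Cut a window of phase $j$ into intervals of length $\lceil2(j+1)^A\rceil$. Since both schedules are monotone, all but $O(j^{20})$ of these intervals are quiet for their first value of $\beta_n$. By the claim, the chain visits $\mathcal T_0$ during the window with probability tending to one as $j\to\infty$.

Given $n$, consider the last window ending before $n$. Its phase $j(n)$ tends to infinity. From the start of this window until $n$, the chain makes at most $W_i$ steps in each phase $i\ge j(n)$. By Proposition 5.2, the probability that it leaves $\mathcal T$ after a visit to $\mathcal T_0$ in this period is at most
$$C\sum_{i\ge j(n)}W_ie^{-bi/2}\longrightarrow0 .\qquad∎$$

Theorem 5.1 covers all the schedules $\beta_n=\log(n+e)/C_0$ with $C_0>N\delta^*$. These are the schedules for which Auffray et al. (2012) prove that the algorithm with the full Hastings ratio converges.

## 6 A convergent variant of the algorithm

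The Hastings ratio is the product of two factors, $G_\tau(x_i)/G_\tau(y)$ and $p_i(X')/p_i(X)$. The first is the intractable one, but the drift in Lemma 4.2 comes only from the second. This suggests keeping the second factor alone.

---
**Algorithm 2**

Steps 1 and 2 are those of Algorithm 1. In step 3, move to $X'$ with probability
$$\min\Big(1,\ \frac{p_i(X')}{p_i(X)}\,e^{\beta_n(\delta_{X'}-\delta_X)}\Big).$$

---

It is a standard observation that ignoring a truncation constant multiplies the target density by that constant. Convergence then follows from the minorization argument used by Auffray et al. (2012).

**Theorem 6.1.** *Let $E$ be bounded, open and non-empty, let $\tau_n\ge\tau_{\min}>0$ be non-increasing, and let $\beta_n=\log(n+e)/C_0$ with $C_0>N\delta^*$. Then, under Algorithm 2, $\delta_{X^{(n)}}\to\delta^*$ in probability. For $N=2$, the same holds under Algorithm 1.*

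**Proof.** Let $\nu_n$ be the probability measure on $E^N$ with density proportional to $e^{\beta_n\delta_X}\prod_jG_{\tau_n}(x_j)$. The product of this density with that of an accepted move is proportional to
$$\phi_{\tau_n}(y-x_i)\,\min\big(p_i(X)e^{\beta_n\delta_X},\ p_i(X')e^{\beta_n\delta_{X'}}\big)\prod_{j\ne i}G_{\tau_n}(x_j).$$
This is symmetric in $X$ and $X'$, so step $n$ preserves $\nu_n$. Since $c\le G_\tau\le1$, we have $\nu_n(\delta\le\delta^*-\varepsilon)\to0$ for every $\varepsilon>0$. Moreover,
$$\|\nu_{n+1}-\nu_n\|_{TV}\le C(\beta_{n+1}-\beta_n+\tau_n-\tau_{n+1}).$$

Any $N$ consecutive steps before time $n$ dominate $cn^{-\theta}$ times Lebesgue measure on $E^N$, where $\theta=N\delta^*/C_0<1$. With $h=\lfloor n^{(1+\theta)/2}\rfloor$, it follows that
$$\|\mathrm{Law}(X^{(n)})-\nu_n\|_{TV}\le(1-cn^{-\theta})^{\lfloor h/N\rfloor}+C(\beta_n-\beta_{n-h}+\tau_{n-h}-\tau_n)\longrightarrow0 .$$
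For $N=2$ we have $p_1=p_2=1/2$, so the two algorithms coincide. ∎
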